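# A SHORT CONVERGENCE PROOF, WITH CORRECTED HYPOTHESES, FOR AN INERTIAL EXTRAGRADIENT ALGORITHM FOR VARIATIONAL INEQUALITIES AND NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem stated a strong convergence theorem for an inertial extragradient algorithm that seeks a common solution of a pseudomonotone variational inequality and a fixed point problem of a nonexpansive semigroup. We give a short, self-contained proof under one added condition: the averaging times and the step sizes are bounded away from zero. The original proof also relies on both bounds, and the second is automatic for Lipschitz operators. Two examples on the real line show that neither bound can simply be deleted, so the theorem is false as printed. Our proof needs no ergodic estimate and no lemma of Maingé or Saejung–Yotkaew type.

**Keywords.** Inertial extragradient algorithm; Nonexpansive semigroup; Strong convergence; Variational inequality.

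**2020 Mathematics Subject Classification.** 47H20, 47J25, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. For an operator $B:H\to H$ and a nonexpansive semigroup $\Gamma=\{S(t):t\ge0\}$ on $H$, put

$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\},\qquad \mathrm{Fix}(\Gamma)=\{x:S(t)x=x\ \ \forall t\ge0\}.$$

The problem is to find a point of $\Omega=VI(C,B)\cap\mathrm{Fix}(\Gamma)$.

Bnouhachem's algorithm [4] for this problem combines inertia [11], a projection and contraction step [6], a half-space projection [5], and viscosity approximation [9]. It uses non-monotone step sizes $\lambda_n$ of the kind studied in [7, 16], and it averages the semigroup over intervals $[0,s_n]$. Theorem 4.1 of [4] asserts strong convergence when $B$ is pseudomonotone, uniformly continuous, and sequentially weakly continuous on $C$, for arbitrary $s_n>0$.

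**That statement is false as printed.** Its proof uses two facts that do not follow from its hypotheses.

- Lemma 4.2 of [4] applies an ergodic estimate that requires $s_n\to\infty$. Example 5.1 shows that the theorem can fail when $s_n\to0$.
- Lemma 3.2 of [4] claims that $\lim\lambda_n>0$. Its proof treats the additive constant in $\|Bx-By\|\le K\|x-y\|+\varepsilon$ as a fixed multiple of $\|x-y\|$. Example 5.2 shows that both this lemma and the theorem can fail for $Bx=\sqrt{\max\{x,0\}}$.

A related claim about Lipschitz constants is refuted in [14]. For a recent method without line search under local Lipschitz continuity, see [10].

We therefore prove the theorem with the condition $\inf s_n>0$, $\inf\lambda_n>0$ made explicit, and with no other added restriction (Theorem 4.1). This covers every case in which the two facts above hold. Proposition 4.1, which is not needed for that proof, weakens the condition to $\alpha_n=o(s_n^2)$ and $\alpha_n=o(\lambda_n^2)$, where $\alpha_n$ is the viscosity parameter.

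The argument in [4], the only one we know for this algorithm, proves six lemmas and quotes seven more. The closest general theory is that of Aoyama and Kohsaka [2] for sequences of quasinonexpansive mappings; see also [1]. Applying it would still require a descent estimate and an identification of weak limits. Our proof uses textbook facts and four short lemmas, all proved here. There are three savings.

1. We measure the semigroup step by the mean square of $\|S(t)u-u\|$ over $[0,s_n]$. The triangle inequality then replaces the ergodic estimate of Shimizu–Takahashi type [13], and $s_n\to\infty$ becomes unnecessary. Suzuki [15] showed earlier that a fixed averaging interval suffices for an implicit scheme.
2. One expansion, the classical one of [6], is evaluated at two points. It gives both the descent estimate and the closeness of the intermediate iterates. One residual then replaces the four tracked in [4].
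3. This residual stays inside the error term of Xu's recursion [18], so the subsequence lemmas of [8, 12] are not needed. This device is not new. We recall it from work on Halpern-type methods for split feasibility problems, but do not know its first source.

## 2. Preliminaries

The operator $B$ is *pseudomonotone* on $H$ if $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge0$ for all $x,y\in H$. A *nonexpansive semigroup* consists of nonexpansive maps $S(t):H\to H$ such that $S(0)=I$, $S(s+t)=S(s)S(t)$, and $t\mapsto S(t)x$ is continuous for each $x$.

We use the following textbook facts [3]. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\qquad(x\in H,\ y\in K).\tag{2.1}$$

A nonexpansive map $T:H\to H$ has a closed convex fixed point set. It also satisfies the *demiclosedness principle*: if $u_k\rightharpoonup x$ and $Tu_k-u_k\to0$, then $Tx=x$.

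For continuous pseudomonotone $B$ we have Minty's identity

$$VI(C,B)=\{x\in C:\langle By,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{2.2}$$

The inclusion $\subset$ is pseudomonotonicity. For $\supset$, test with $x+t(y-x)$, divide by $t$, and let $t\downarrow0$. In particular, $\Omega$ is closed and convex.

**Lemma 2.1** ([18]). *Let $t_n,e_n\ge0$, $\sigma_n\in[0,1]$, and $t_{n+1}\le(1-\sigma_n)t_n+\sigma_n\varphi_n+e_n$ for large $n$. If $\sum\sigma_n=\infty$, $\sum e_n<\infty$, and $\limsup\varphi_n\le0$, then $t_n\to0$.*

*Proof.* For $\eta>0$ and large $m$, induction on $n\ge m$ gives $t_{n+1}\le\eta+t_m\prod_{j=m}^n(1-\sigma_j)+\sum_{j=m}^ne_j$. Let $n\to\infty$, then $m\to\infty$, then $\eta\downarrow0$. □

**Lemma 2.2.** *For $u\in H$, $s>0$, and $\mu\in[0,1]$, put*

$$v=\mu u+\frac{1-\mu}{s}\int_0^sS(t)u\,dt,\qquad F=\Big(\frac1s\int_0^s\|S(t)u-u\|^2dt\Big)^{1/2}.$$

*Then, for $p\in\mathrm{Fix}(\Gamma)$ and $0\le h\le s/2$,*

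$$\|v-p\|^2\le\|u-p\|^2-\mu(1-\mu)F^2,\qquad\|v-u\|\le F,\qquad\|S(h)u-u\|\le3F.$$

*Proof.* Let $f(t)=\|S(t)u-u\|$. The point $v$ is the mean of $w(t)=\mu u+(1-\mu)S(t)u$ over $[0,s]$. We have $\|w(t)-u\|\le f(t)$ and

$$\|w(t)-p\|^2=\mu\|u-p\|^2+(1-\mu)\|S(t)u-p\|^2-\mu(1-\mu)f(t)^2.$$

Since $\|S(t)u-p\|\le\|u-p\|$, Jensen's inequality gives the first two claims. Next,

$$f(h)\le\|S(h)u-S(h)S(t)u\|+f(t+h)\le f(t)+f(t+h).$$

Thus $f(h)^2\le2f(t)^2+2f(t+h)^2$. Integrating over $t\in[0,s/2]$ gives $f(h)^2\le8F^2$. □

The next proof perturbs the test point, as Vuong [17] does, but in one fixed direction.

**Lemma 2.3.** *Let $B$ be continuous and pseudomonotone on $H$, and sequentially weakly continuous on $C$. Suppose that $z_k\in C$, $z_k\rightharpoonup x$, and $\liminf\langle Bz_k,y-z_k\rangle\ge0$ for every $y\in C$. Then $x\in VI(C,B)$.*

*Proof.* Since $C$ is weakly closed, $x\in C$, and we may assume $Bx\ne0$. For $y\in C$ and $t>0$, put $y_t=y+tBx$. As $Bz_k\rightharpoonup Bx$,

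$$\liminf_k\langle Bz_k,y_t-z_k\rangle\ge t\|Bx\|^2>0.$$

Pseudomonotonicity gives $\langle By_t,y_t-z_k\rangle\ge0$ for large $k$. Let $k\to\infty$, then $t\downarrow0$, and apply (2.2). □

## 3. The Method and Its Properties

Let $g:H\to H$ be a contraction with constant $\varpi\in[0,1)$. The assumptions of [4] on the problem are:

- **(C1)** $C$ is nonempty, closed, and convex.
- **(C2)** $B$ is pseudomonotone and uniformly continuous on $H$, and sequentially weakly continuous on $C$.
- **(C3)** $\Omega\neq\emptyset$.

The parameter sequences are nonnegative and satisfy:

- **(a)** $\alpha_n+\beta_n+\delta_n=1$ and $\liminf\beta_n\delta_n>0$;
- **(b)** $\alpha_n,\varepsilon_n>0$ and $\varepsilon_n/\alpha_n\to0$;
- **(c)** $0<s_n<\infty$;
- **(d)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(e)** $0<\liminf\mu_n\le\limsup\mu_n<1$;
- **(f)** $\sum\tau_n<\infty$ and $\rho_n\to0$.

These conditions are in force from now on. In [4] the middle inequality in (e) is strict, which we do not need.

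**Algorithm 3.1** ([4]). Choose $\chi\in(0,1)$, $\gamma\in(0,2)$, $\lambda_1,\theta>0$, and $x_0,x_1\in H$. For $n\ge1$:

*Step 1.* Put $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$, or $\theta_n=\theta$ if $x_n=x_{n-1}$.

*Step 2.* Put $a_n=x_n+\theta_n(x_n-x_{n-1})$ and $z_n=P_C(a_n-\lambda_nBa_n)$.

*Step 3.* Put $d_n=a_n-z_n-\lambda_n(Ba_n-Bz_n)$ and $\zeta_n=\langle a_n-z_n,d_n\rangle/\|d_n\|^2$, or $\zeta_n=0$ if $d_n=0$. Put

$$Q_n=\{y\in H:\langle a_n-\lambda_nBa_n-z_n,y-z_n\rangle\le0\},\qquad u_n=P_{Q_n}(a_n-\gamma\zeta_nd_n).$$

*Step 4.* Put

$$v_n=\mu_nu_n+\frac{1-\mu_n}{s_n}\int_0^{s_n}S(t)u_n\,dt,\qquad x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\delta_nv_n,$$

$$\lambda_{n+1}=\min\Big\{\frac{(\chi+\rho_n)\|a_n-z_n\|}{\|Ba_n-Bz_n\|},\ \lambda_n+\tau_n\Big\},\tag{3.1}$$

where the fraction is read as $+\infty$ if $Ba_n=Bz_n$.

**Remark 3.1.** In [4] the algorithm stops if $z_n=a_n$, although $a_n$ need not then lie in $\mathrm{Fix}(\Gamma)$. We let it continue, so every infinite run of the original algorithm is covered.

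Let $F_n$ be the quantity $F$ of Lemma 2.2 for $u=u_n$ and $s=s_n$. Define

$$r_n=\|a_n-z_n\|,\qquad R_n^2=r_n^2+F_n^2.$$

**Lemma 3.1.** *We have $\|u_n-z_n\|\le r_n$ for all $n$. If $\inf\lambda_n>0$, then there is $c>0$ such that, for all $p\in\Omega$ and all large $n$,*

$$\|v_n-p\|^2\le\|a_n-p\|^2-cR_n^2.\tag{3.2}$$

*Proof.* By (2.1), $C\subset Q_n$. Also $\langle d_n,a_n-z_n\rangle=\zeta_n\|d_n\|^2$. Hence, for $y\in C$,

$$\begin{aligned}\|u_n-y\|^2&\le\|a_n-\gamma\zeta_nd_n-y\|^2\\&=\|a_n-y\|^2-\gamma(2-\gamma)\zeta_n^2\|d_n\|^2-2\gamma\zeta_n\langle d_n,z_n-y\rangle.\end{aligned}\tag{3.3}$$

Taking $y=z_n$ proves the first claim.

The sequence $\lambda_n+\sum_{j\ge n}\tau_j$ is nonincreasing, so $\lambda_n$ converges. If $\inf\lambda_n>0$, it follows that $\lambda_n/\lambda_{n+1}\to1$. Fix $q\in(\chi,1)$. By (3.1), for large $n$,

$$\lambda_n\|Ba_n-Bz_n\|\le qr_n.\tag{3.4}$$

This gives $\langle d_n,a_n-z_n\rangle\ge(1-q)r_n^2$ and $\|d_n\|\le2r_n$. Therefore $\zeta_n\ge0$ and $\zeta_n\|d_n\|\ge(1-q)r_n/2$. By (2.1) and (2.2),

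$$\langle d_n,z_n-p\rangle=\langle a_n-\lambda_nBa_n-z_n,z_n-p\rangle+\lambda_n\langle Bz_n,z_n-p\rangle\ge0.$$

Taking $y=p$ in (3.3), we obtain

$$\|u_n-p\|^2\le\|a_n-p\|^2-\tfrac14\gamma(2-\gamma)(1-q)^2r_n^2.$$

Lemma 2.2 and (e) now give (3.2). □

## 4. Convergence Analysis

The contraction $P_\Omega\circ g$ has a unique fixed point, denoted by $p$ from now on.

**Theorem 4.1.** *Assume* (C1)–(C3), (a)–(f), *and*

$$\inf_ns_n>0,\qquad\inf_n\lambda_n>0.\tag{G}$$

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $p=P_\Omega g(p)$.*

*Proof.* Put $D_n=\|x_n-p\|$, $b=g(p)-p$, and $\kappa=1-\varpi$. For large $n$ we have $\|a_n-x_n\|\le\varepsilon_n\le\alpha_n$, so (3.2) gives $\|v_n-p\|\le D_n+\alpha_n$. Consider the identity

$$x_{n+1}-p=\big[\alpha_n(g(x_n)-g(p))+\beta_n(x_n-p)+\delta_n(v_n-p)\big]+\alpha_nb.\tag{4.1}$$

The triangle inequality gives, for large $n$,

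$$D_{n+1}\le(1-\kappa\alpha_n)D_n+\alpha_n(\|b\|+1)\le\max\{D_n,(\|b\|+1)/\kappa\}.\tag{4.2}$$

Thus $\{x_n\}$ is bounded, and $\|a_n-p\|^2\le D_n^2+M\varepsilon_n$ for some constant $M>0$.

Apply $\|w+y\|^2\le\|w\|^2+2\langle y,w+y\rangle$ to (4.1), with $w$ the bracket. Convexity of $\|\cdot\|^2$ and (3.2) give, for large $n$,

$$D_{n+1}^2\le(1-\kappa\alpha_n)D_n^2+\alpha_n\varphi_n,\qquad\varphi_n=2\langle b,x_{n+1}-p\rangle+\frac{M\varepsilon_n}{\alpha_n}-\frac{c\,\delta_nR_n^2}{\alpha_n}.\tag{4.3}$$

By Lemma 2.1, it suffices to show that $\limsup\varphi_n\le0$.

Suppose instead that $\varphi_n\ge\eta>0$ along a subsequence. Refine it so that $x_n\rightharpoonup x$, and take all limits below along it. The first two terms of $\varphi_n$ are bounded, and $\liminf\delta_n>0$ by (a). Hence

$$R_n^2=O(\alpha_n),\tag{4.4}$$

and in particular $R_n\to0$. By Lemmas 2.2 and 3.1, each of $\|z_n-a_n\|$, $\|u_n-z_n\|$, and $\|v_n-u_n\|$ is at most $R_n$. So $a_n$, $z_n$, $u_n$, and $v_n$ converge weakly to $x$. Since $\alpha_n\to0$, so does $x_{n+1}$.

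For $y\in C$, (2.1) gives

$$\langle Bz_n,y-z_n\rangle\ge-\Big(\frac{r_n}{\lambda_n}+\|Ba_n-Bz_n\|\Big)\|y-z_n\|.$$

The right side tends to $0$ by (G) and uniform continuity. Thus $x\in VI(C,B)$ by Lemma 2.3.

For $0\le h\le\frac12\inf s_n$, Lemma 2.2 gives $\|S(h)u_n-u_n\|\le3R_n\to0$, so $S(h)x=x$ by demiclosedness. Since $S(t)=S(t/m)^m$ for every $m\ge1$, we get $x\in\mathrm{Fix}(\Gamma)$.

Therefore $x\in\Omega$. The definition of $\varphi_n$ and (2.1) now give $\eta\le2\langle g(p)-p,x-p\rangle\le0$, a contradiction. □

**Remark 4.1.** If $B$ is $L$-Lipschitz, then (3.1) gives $\lambda_n\ge\min\{\lambda_1,\chi/L\}$ by induction. Condition (G) then reduces to $\inf s_n>0$.

The following supplement allows $s_n$ and $\lambda_n$ to tend to zero slowly.

**Proposition 4.1.** *Theorem 4.1 remains true if* (G) *is replaced by $\alpha_n/s_n^2\to0$ and $\alpha_n/\lambda_n^2\to0$.*

*Proof.* Fix $q\in(\chi,1)$, and let $J$ be the set of indices at which (3.4) fails. The numbers $\lambda_n+\tau_n-\lambda_{n+1}$ are nonnegative and summable. For $n\in J$, (3.1) gives

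$$\Big(1-\frac{\chi+\rho_n}{q}\Big)\lambda_n\le\lambda_n+\tau_n-\lambda_{n+1}.$$

Hence $\sum_{n\in J}\lambda_n<\infty$. By uniform continuity and subdivision of segments, there is $K$ with $\|Bx-By\|\le K\|x-y\|+1$ for all $x,y$. So $qr_n<\lambda_n(Kr_n+1)$ on $J$. It follows that $r_n\le2\lambda_n/q$ for all but finitely many $n\in J$.

Put $e_n=3r_n$ on $J$ and $e_n=0$ elsewhere, so that $\sum e_n<\infty$. On $J$, the first claim of Lemma 3.1 gives

$$\|u_n-p\|^2\le(\|a_n-p\|+2r_n)^2\le(\|a_n-p\|+e_n)^2-r_n^2.$$

Off $J$, the proof of (3.2) applies unchanged. Using Lemma 2.2, we obtain $c>0$ such that, for all large $n$,

$$\|v_n-p\|^2\le(\|a_n-p\|+e_n)^2-cR_n^2.$$

Now repeat the proof of Theorem 4.1. The bounds in (4.2) gain the term $e_n$, so $\{x_n\}$ is still bounded. The recursion (4.3) gains a summable term $O(e_n)$, which Lemma 2.1 permits. Along the chosen subsequence, (4.4) gives $r_n/\lambda_n\to0$ and $F_n/s_n\to0$. For any $h>0$, with $m=\lceil2h/s_n\rceil$,

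$$\|S(h)u_n-u_n\|\le m\|S(h/m)u_n-u_n\|\le3(1+2h/s_n)F_n\to0.$$

These limits replace the two remaining uses of (G). □

## 5. Examples

Each example satisfies all the printed hypotheses of [4, Theorem 4.1] and violates its conclusion. In both, $H=\mathbb R$, $x_0=x_1=2$, the numbers $\mu_n$ alternate between $1/3$ and $2/3$, and

$$\gamma=\theta=1,\qquad\chi=\lambda_1=\tfrac12,\qquad\tau_n=\rho_n=0,\qquad\beta_n=\delta_n=\tfrac12(1-\alpha_n).$$

On the real line, $\zeta_nd_n$ equals $a_n-z_n$ or $0$. Hence $u_n\in\{z_n,a_n\}$ whenever $a_n\in C$. We will have $z_n<a_n$ throughout, so the stopping test of [4] is never met.

**Example 5.1** (the bound on $s_n$ cannot be deleted). Let

$$C=\mathbb R,\quad Bx=\max\{x-1,0\},\quad S(t)x=e^{-t}x,\quad g\equiv2,\quad\alpha_n=s_n=\frac1{n+1},\quad\varepsilon_n=\alpha_n^2.$$

The operator $B$ is monotone and $1$-Lipschitz, $\lambda_n\equiv\frac12$, and $\Omega=\{0\}$.

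We claim that $x_n\ge1+1/n^2$ for all $n\ge1$. This holds for $n=1$. If it holds for $n$, then $a_n>1$ and $z_n=(a_n+1)/2\in(1,a_n)$. So $u_n>1$ and $v_n\ge e^{-s_n}\ge1-\alpha_n$. Therefore

$$x_{n+1}\ge2\alpha_n+(1-\alpha_n)^2=1+\frac1{(n+1)^2}.$$

This proves the claim, so $x_n\not\to0$.

**Example 5.2** (the bound on $\lambda_n$ cannot be deleted). Let

$$C=[0,\infty),\quad Bx=\sqrt{\max\{x,0\}},\quad S(t)=I,\quad s_n=n,\quad g\equiv1.$$

The operator $B$ is monotone and uniformly continuous, and $\Omega=\{0\}$.

Put $\varepsilon_n=\min\{\alpha_n^2,x_n/2\}$, and define $\alpha_n$ in rounds $k=2,3,\dots$ as follows. In round $k$, take $\alpha_n=1/(n+1)$ as long as $\lambda_n>1/k$. Once $\lambda_n\le1/k$, take $\alpha_n=1/k$ for $k$ consecutive indices, and then begin round $k+1$. Since $x_n$ and $\lambda_n$ are known before $\alpha_n$ and $\varepsilon_n$ are needed, this recursion defines fixed numerical sequences. Condition (d) holds whether or not every round ends.

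By induction, $x_n>0$, $a_n>0$, and $z_n=\max\{a_n-\lambda_n\sqrt{a_n},0\}<a_n$. In particular, (b) holds. From (3.1) and $v_n=u_n\ge x_n-\varepsilon_n-\lambda_n\sqrt{a_n}$ we obtain

$$\lambda_{n+1}=\min\{\lambda_n,\tfrac12(\sqrt{a_n}+\sqrt{z_n})\}\le\sqrt{a_n},\tag{5.1}$$

$$x_{n+1}-x_n\ge\alpha_n(1-x_n)-\alpha_n^2-\lambda_n\sqrt{a_n}.\tag{5.2}$$

Suppose that $x_n\to0$. Then $a_n\to0$, so $\lambda_n\downarrow0$ by (5.1), and every round ends. At the last $k$ indices of round $k$ we have $\lambda_n\le\alpha_n=1/k$. For large $k$, (5.2) gives at each of these indices

$$x_{n+1}-x_n\ge\frac1k\Big(1-x_n-\frac1k-\sqrt{a_n}\Big)\ge\frac1{2k}.$$

Thus $x_n$ rises by at least $1/2$ over the last $k$ steps of every sufficiently late round, a contradiction. Hence $x_n\not\to0$. Theorem 4.1 then forces $\inf\lambda_n=0$, so [4, Lemma 3.2] fails as well.

## 6. Conclusions

Under the hypotheses of [4] together with (G), strong convergence of Algorithm 3.1 follows from one descent inequality and one scalar recursion. The averaging times need not tend to infinity, and for Lipschitz operators it is enough that they stay away from zero. Condition (G) can be weakened to $\alpha_n=o(\min\{s_n,\lambda_n\}^2)$, but neither half of it can be omitted. In particular, uniform continuity of $B$ is not enough to guarantee convergence with the step size rule (3.1).
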